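# THE ONSET OF WEIGHT ANISOTROPY IN MEAN-FIELD NETWORKS: AN EXACT SAMPLE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wide two-layer networks trained by Langevin dynamics learn low-dimensional targets, such as $k$-sparse parity, from a number of samples $P$ proportional to the dimension $d$. In experiments, learning starts abruptly and the first-layer weights become anisotropic at the same point. We locate this transition for even activations, balanced binary labels and Gaussian irrelevant inputs. (i) At every positive temperature, the transition of the whole network reduces to that of a *single neuron* at a renormalised coupling. The reduction does not assume replica symmetry, and it extends to norm-constrained convex networks at zero temperature. (ii) When the output scale exceeds a constant, we obtain the entire boundary $P_c(\kappa)$ from explicit finite-dimensional equations. Below $P_c$, the weight covariance has no macroscopic spike and the predictor is uncorrelated with the target. Immediately above $P_c$, both the spike and the correlation are present.

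## 1 INTRODUCTION

On isotropic data, neural networks can learn sparse targets from far fewer samples than fixed kernels. Anonymous (2027) attribute this advantage to **input feature selection (IFS)**, the growth of the weights along the relevant coordinates. They observe a sharp transition at a sample size $P_c$ that depends on the noise $\kappa$ of stochastic gradient Langevin dynamics (SGLD). They analyse the endpoint $P=\infty$ and leave $P_c(\kappa)$ open.

At finite $P/d$, neurons can fit the labels by exploiting sampling noise. Each neuron then moves in a spin-glass landscape whose couplings are the residuals of the whole network. These residuals depend on the same data, so results for independent disorder do not apply directly. We show that sign symmetry removes this dependence until the transition. The network spreads its neurons over many nearly orthogonal states, and their average fits every training point equally well. Our **contributions** are:

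(i) We **prove that sign symmetry forces disorder chaos**: no symmetric rule can stably select a direction from Gaussian data (theorem 3.1).

(ii) We **reduce the IFS transition of the network to one neuron**, for mean-field (MF) theory, for SGLD at any diverging width, and for convex networks (theorems 3.3 and 3.4).

(iii) We **determine the phase boundary exactly** for every sufficiently large fixed output scale, and show that IFS and correlation with the target begin together (theorem 5.1). The number $k$ of relevant coordinates is fixed and arbitrary.

## 2 BACKGROUND

### 2.1 Thresholds for feature learning

For infinitely wide networks, the available guarantees bound the order of the sample complexity (Bach, 2017; Suzuki et al., 2023; Mousavi-Hosseini et al., 2025). Bubeck et al. (2020) and Ardeshir et al. (2023) bound the order of the weight norm needed for memorisation. Exact results concern fixed width or quadratic activations (Table 1).

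The physical picture behind our result has earlier sources. Varma et al. (2023) describe a competition between memorising and generalising circuits. Rubin et al. (2024; 2025) and the two-fluid theory (2026) predict that specialised and unspecialised neurons coexist. To our knowledge, the transition has not been located rigorously for a fully trained, infinitely wide, non-polynomial network at $P\propto d$.

| Work | Network | Result |
|---|---|---|
| Barbier et al. (2019); Aubin et al. (2018) | fixed width, Bayes-optimal | exact asymptotics |
| Montanari & Wang (2026) | fixed width, gradient descent | spectral threshold |
| Erba et al. (2025) | wide, quadratic activation | exact risk at $P\propto d^2$ |
| Suzuki et al. (2023) | mean field | sample upper bound |
| Montanari & Urbani (2025); two-fluid theory (2026) | wide | statistical-physics predictions |
| **This paper** | **mean field, even activation** | **exact $P_c(\kappa)$ at $P\propto d$** |

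Table 1: Results on the onset of feature learning.

### 2.2 SGLD setup

**Data.** Fix $k$, and let $S=\{1,\dots,k\}$ and $n=d-k$. An input is $x=(z,g)\in\mathbb R^k\times\mathbb R^n$, where $g\sim\mathcal N(0,I_n)$ is independent of $(z,y)$. The law of $(z,y)$ is fixed, with $z$ sub-Gaussian, $y\in\{\pm1\}$ and $\mathbb Ey=0$. *Sparse parity* means that $z$ is uniform on $\{\pm1\}^k$ and $y=\prod_jz_j$. Gaussian multi-index models with balanced binary labels are also covered. The network is rotation equivariant, so the relevant subspace need not be axis-aligned.

We draw $P$ independent samples. We write $(u,u')_P=P^{-1}\sum_\mu u_\mu u'_\mu$, with norm $\|\cdot\|_P$.

**Network.** The activation $\phi$ is even, non-constant and 1-Lipschitz. A neuron is a pair $(a,w)\in[-1,1]\times\mathbb S^{d-1}$, with uniform prior $\pi_0$. For an output scale $B>0$, the network and its Langevin stationary law are

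$$f_\theta(x)=\frac BN\sum_{i=1}^Na_i\phi(w_i\cdot x),\qquad p(d\theta)\propto e^{-\|y-f_\theta\|_P^2/2\kappa^2}\,\pi_0^{\otimes N}(d\theta).$$

We let $d\to\infty$ with $P/d\to\alpha\in(0,\infty)$, keeping $B$ and the temperature $\tau=\kappa^2Nd$ fixed. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. W.h.p. the data matrix has operator norm $O(\sqrt P)$, so $\sup_w\|\phi(w\cdot x)\|_P=O(1)$.

### 2.3 MF theory

For a law $\pi$ of one neuron, put $f_\pi(x)=B\int a\phi(w\cdot x)\,d\pi$ and $H(\pi)=d^{-1}\mathrm{KL}(\pi\|\pi_0)$. MF theory minimises

$$\mathcal F(\pi)=\tfrac12\|y-f_\pi\|_P^2+\tau H(\pi).$$

We call a data-dependent $\pi$ an **equilibrium** if $\mathcal F(\pi)\le\min\mathcal F+o(1)$.

This includes the one-neuron marginal $\pi$ of $p$ whenever $N\to\infty$, however slowly. Indeed, $p$ minimises $\mathbb E_p\frac12\|y-f_\theta\|_P^2+\kappa^2\mathrm{KL}(p\|\pi_0^{\otimes N})$. This quantity is at least $\mathcal F(\pi)$, by Jensen's inequality and superadditivity of relative entropy. At the $N$-fold product of the MF minimiser, it equals $\min\mathcal F+O(1/N)$. In this case $f_\pi$ is the posterior mean.

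**ReLU.** Suppose each sample is accompanied by its reflection $(-x,y)$. For any activation, the squared error splits into that of the even part of the network and the squared norm of its odd part. Symmetrising $\pi$ under $w\mapsto-w$ removes the latter without increasing $H$. Equilibria of a ReLU network trained this way are therefore equilibria for $\phi(s)=|s|/2$.

**Observables.** Write $w=(\omega,\sigma_\omega v)$, where $\omega=w_S$, $\sigma_\omega=\sqrt{1-|\omega|^2}$ and $v\in\mathbb S^{n-1}$. Throughout, $\xi,\zeta$ are independent standard normals. Define

$$J(\omega)=\mathbb E\,y\,\phi(\omega\cdot z+\sigma_\omega\xi),\qquad I(\omega)=-\tfrac12\log(1-|\omega|^2).$$

The feature coefficient is $m_S=\mathbb E[yf_\pi(x)]=B\int aJ(\omega)\,d\pi$, evaluated on a fresh sample. The weight covariance is $\Sigma_W=\int ww^\top d\pi$, and its mass on $S$ is $A=\int|\omega|^2d\pi$.

> **Definition: IFS.** An equilibrium shows IFS if $A\ge c$ w.h.p. for some $c>0$. The average squared weight on $S$ then exceeds that on $S^c$ by a factor $\Omega(d)$.

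If instead $A\to0$, then $f_\pi$ is within $o(1)$ in $L^2$ of a function of $g$ alone. Hence $m_S\to0$ and the test MSE is at least $1-o(1)$.

## 3 THEORY I: REDUCTION TO A SINGLE NEURON

Consider one neuron coupled directly to the labels with strength $b$. Its free energy at overlap $\omega$ is

$$\Phi_d(\omega,b)=\frac1d\,\mathbb E\log\int\exp\Big\{bd\,\big(y,\phi(\omega\cdot z+\sigma_\omega v\cdot g)\big)_P\Big\}\,dv-I(\omega),\tag{1}$$

where $dv$ is the uniform probability measure. The functions $\Phi_d+I$ are locally bounded and equicontinuous. In this section we work along any subsequence on which they converge, and call the limit $\Phi+I$. The function $\Phi_0(b)=\Phi(0,b)$ is even and convex.

### 3.1 Symmetry forces chaos

Let $G$ be a standard Gaussian matrix with $n$ columns, whose rows are split into two classes of size $\Theta(d)$. For $0<\lambda<1$, let $T_\lambda F(G)=\mathbb E[F(\lambda G+\sqrt{1-\lambda^2}\,\tilde G)\mid G]$, where $\tilde G$ is an independent copy.

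**Theorem 3.1.** *Let $M(G)$ be a positive semidefinite $n\times n$ matrix of trace one. Suppose that $M(GO)=O^\top M(G)O$ for signed permutation matrices $O$. Suppose also that $M$ is unchanged by flipping the sign of a row, or by permuting rows within a class. Then $\mathbb E\|T_\lambda M\|_F^2\to0$ for each fixed $\lambda$, uniformly over such $M$.*

*Proof.* See section A.2. □

### 3.2 Memorisation without features

Chaos produces many nearly orthogonal states that are almost optimal. This principle is due to Chatterjee (2014); see also Huang & Sellke (2023). We use it to average away the variation of the fit from one training point to another.

**Theorem 3.2.** *For every $b$ and every $c\in\partial\Phi_0(b)$, there is a data-dependent $\pi$ with*

$$\|f_\pi-Bc\,y\|_P\to0,\qquad H(\pi)\le bc-\Phi_0(b)+o(1).$$

*Proof.* See section A.3. □

### 3.3 The single-neuron criterion

Let $\tau>0$, and put $\mathcal G_b(\pi)=\frac bB(y,f_\pi)_P-H(\pi)$. For any $b$, completing the square with $r=\tau b/B$ gives

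$$\mathcal F(\pi)=\tfrac12\|f_\pi-(1-r)y\|_P^2+r-\tfrac12r^2-\tau\mathcal G_b(\pi).\tag{2}$$

This is an instance of the convex duality of MF theory (Nitanda et al., 2022). Define

$$b_*=\arg\min_b\Big\{\Phi_0(b)+\frac{\tau b^2}{2B^2}-\frac bB\Big\},\qquad r_*=\frac{\tau b_*}B\in[0,1],\tag{3}$$

and $F_0=r_*-r_*^2/2-\tau\Phi_0(b_*)$. The gain of one neuron from having overlap $\omega$ is

$$\Delta(\omega)=\max_\pm\Phi(\omega,\pm b_*)-\Phi_0(b_*),\qquad\Delta(0)=0.$$

**Theorem 3.3.** *For all $\alpha,\tau,B>0$ and every equilibrium $\pi$:*

*(a) If $\max\Delta=0$, then $\min\mathcal F\to F_0$ and $\|f_\pi-(1-r_*)y\|_P\to0$, and $\omega$ concentrates under $\pi$ on $\{\Delta=0\}$. In particular, $A\to0$ if the origin is the only maximiser.*

*(b) If $\max\Delta>0$, then w.h.p. $\min\mathcal F\le F_0-c$ and $A\ge c$. Here $c>0$ depends only on the fixed parameters and a lower bound for $\max\Delta$.*

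*Proof.* See section A.4. □

**Interpretation.** Until the transition, all interactions between neurons are summarised by the scalar $b_*$. The network begins to select features when one isolated neuron at that coupling would do so.

At $\tau=0$, minimising $\mathcal F$ is least squares over the variation-norm ball of radius $B$ (Bach, 2017). Let $\mathcal E(\omega)$ be the limit of $\max_v|(y,\phi(\omega\cdot z+\sigma_\omega v\cdot g))_P|$, which exists along our subsequence.

**Theorem 3.4.** *Let $\tau=0$ and $B\mathcal E(0)<1$. Then theorem 3.3 holds with $r_*=1-B\mathcal E(0)$, $F_0=r_*^2/2$ and $\Delta=\mathcal E-\mathcal E(0)$.*

*Proof.* See section A.4. □

In this range, the criterion does not depend on the regularisation strength $B$.

## 4 THEORY II: SOLVING THE SINGLE NEURON

From now on, assume that $\phi'$ has bounded variation and that $J\not\equiv0$. Both conditions hold for $\phi(s)=|s|/2$ and parity of even order $k$, since $|\mathbb E\,y|\sum_jz_j||=2^{2-k}\binom{k-2}{k/2-1}$.

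### 4.1 The free energy

For $b,t$ of the same sign, define

$$\psi(\omega,t,q)=\mathbb E_{z,y,\zeta}\log\mathbb E_\xi\exp\Big\{ty\,\phi\big(\omega\cdot z+\sigma_\omega(\sqrt q\,\zeta+\sqrt{1-q}\,\xi)\big)\Big\},$$

$$\mathcal R(\omega,b,t)=\min_{0\le q\le1/2}\Big\{\frac bt\,\psi(\omega,t,q)+\frac q{2(1-q)}+\frac12\log(1-q)\Big\}.\tag{4}$$

Let $K(t)=\frac12\sum_\pm\log\mathbb Ee^{\pm t\phi(\xi)}$ and $V=K''(0)=\operatorname{Var}\phi(\xi)>0$.

**Theorem 4.1.** *There is $c_0>0$, depending only on $\phi$, with the following property. If $t=b/\alpha$ satisfies $|t|\le1/2$ and $\alpha t^2\le c_0$, then*

$$\Phi_d(\omega,b)\to\mathcal R(\omega,b,t)-I(\omega),\qquad\mathcal R(0,b,t)=\alpha K(t).$$

*Proof.* See section A.5. □

This is a formula of Gardner (1988) type. Related cases were proved by Shcherbina & Tirozzi (2003) and Talagrand (2011), whose cavity interpolation we use. We include a proof because our potentials are non-concave and $\alpha$ may be large.

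**Lemma 4.2.** *Fix $b_1>0$ and $0<\omega_0<1$. For $|b|\le b_1$ and sufficiently small $|t|$,*

$$\mathcal R(\omega,b,t)-\mathcal R(0,b,t)=bJ(\omega)+t\,e(\omega,b,t)\,I(\omega).\tag{5}$$

*Here $e$ is uniformly bounded, and $\partial_be,\partial_te$ are uniformly bounded for $|\omega|\le\omega_0$. Moreover, $j_*:=\sup_{0<|\omega|<1}|J(\omega)|/I(\omega)$ lies in $(0,\infty)$.*

*Proof.* See section A.6. □

### 4.2 Equations for the phase boundary

> **Finite-sample MF theory (threshold equations).** Let $t>0$ be the unique solution of
> $$\frac{\tau\alpha t}B+BK'(t)=1,\tag{6}$$
> and put
> $$\Theta(\alpha,\tau)=\sup_{0<|\omega|<1,\ \pm}\frac{\mathcal R(\omega,\pm\alpha t,\pm t)-\alpha K(t)}{I(\omega)}.\tag{7}$$

**Interpretation.** Equation (6) splits each label into a residual and a memorised part. Equation (7) compares the free energy gained by aligning with the target to the entropy lost. Since (6) forces $t=O(1/B)$ at every temperature, the whole boundary lies in the range of theorem 4.1 once $B$ is large enough.

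## 5 RESULTS

**Theorem 5.1.** *There is $B_0$, depending only on $\phi$ and the law of $(z,y)$, such that the following holds for every $B\ge B_0$. Put $\tau_c=Bj_*$. For $0<\tau<\tau_c$, the equation $\Theta(\alpha,\tau)=1$ has exactly one solution $\alpha_c(\tau)$. Uniformly in $\tau$, it satisfies*

$$\alpha_c(\tau)=\frac{BV}{j_*\,(1-\tau/\tau_c)}\,\big(1+O(1/B)\big).\tag{8}$$

*For $\tau\ge\tau_c$, put $\alpha_c=\infty$. Then, for every equilibrium:*

*(a) If $\alpha<\alpha_c$, then $\|\Sigma_W\|_{\rm op}\to0$ and $m_S\to0$. The training MSE tends to $(\tau\alpha t/B)^2$.*

*(b) If $\alpha>\alpha_c$, then IFS occurs. If also $\alpha\le2\alpha_c$, or if the target is a sparse parity, then $m_S\ge c>0$ w.h.p.*

*Proof.* See section A.7. □

Thus $P_c=\alpha_c(\kappa^2Nd)\,d$ and $\kappa_c^2=Bj_*/(Nd)$. The equation $\Theta=1$ is exact at fixed $B$; (8) only summarises its solution. For parity we can also describe $m_S$ over the whole plane, up to an error that vanishes with the output scale.

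**Theorem 5.2.** *Let the target be a sparse parity, and let $\varepsilon>0$. For all sufficiently large $B$, all $\alpha,\tau>0$ and every equilibrium, w.h.p.*

$$\Big|\,m_S-\Big(1-\frac{\kappa^2}{\kappa_c^2}\Big)_+\Big(1-\frac{P_c}P\Big)_+\Big|\le\varepsilon.$$

*Proof.* See section A.8. □

## 6 DISCUSSION

MF theory with an isotropic prior has a sharp sample threshold, which it shares with SGLD at any diverging width. At this threshold, weight anisotropy and correlation with the target appear together. This confirms the link proposed by Anonymous (2027), although no adaptive prior is needed to produce it in our model. Their Theorem 4.1, which excludes anisotropy in plain MF theory, holds $\kappa$ and $N$ fixed as $d\to\infty$. That corresponds here to $\tau\to\infty$, beyond $\tau_c$.

**Limitations.** We use even activations, Gaussian irrelevant coordinates and compact priors, whereas the parity experiments of Anonymous (2027) use plain ReLU, Boolean inputs and Gaussian priors. For $B<B_0$ or $\tau=0$, we prove the reduction, but we do not evaluate the single-neuron problem or show that the boundary is crossed only once. Above threshold, the learning curve is determined only up to the error in theorem 5.2. All results concern equilibrium and give no bound on mixing time.

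## A PROOFS

### A.1 A Laplace principle

**Lemma A.1.** *For fixed $b,s$ and a continuous function $\chi$ on the closed unit ball,*

$$\sup_\pi\Big\{\mathcal G_b(\pi)-\int\chi\,d\pi-\frac{s\,m_S}B\Big\}\to\max_{\omega,\pm}\big\{\Phi(\omega,\pm b)-\chi(\omega)\mp sJ(\omega)\big\}.$$

*Proof.* Let $\hat\Phi(\omega,b)$ be $d^{-1}$ times the logarithm in (1). Adding one sample changes that logarithm by $\log\langle e^{(bd/P)y\phi}\rangle$, where the bracket is independent of the sample. By Jensen's inequality, this change has a bounded second moment. The Efron–Stein inequality gives $\operatorname{Var}\hat\Phi=O(1/d)$.

For bounded $b$, the function $\hat\Phi$ is Lipschitz in $b$ and $\frac12$-Hölder in $\omega$. The constant is $C(1+\|X\|_{\rm op}/\sqrt P)$, where $X$ is the data matrix. This proves the equicontinuity used in section 3, and shows that $\hat\Phi\to\Phi+I$ locally uniformly.

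By the Gibbs variational formula, the supremum equals

$$d^{-1}\log\int\exp\big\{d[\hat\Phi(\omega,ab)-\chi(\omega)-saJ(\omega)]\big\}\,d\pi_0 .$$

The density of $\omega$ is $(1-|\omega|^2)^{(n-2)/2}$ up to a polynomial factor, so Laplace's method applies. The exponent is convex in $a$, so its maximum is attained at $a=\pm1$. □

### A.2 Proof of theorem 3.1

Let $Q$ be the entrywise projection of $M$ onto Hermite polynomials of degree at most $D$. Since $M\succeq0$ has trace one,

$$\mathbb E\|T_\lambda M\|_F^2\le\mathbb E\|Q\|_F^2+\lambda^{2D},\qquad\mathbb E\|Q\|_F^2=\mathbb E\operatorname{tr}(QM)\le\mathbb E\|Q\|_{\rm op}.$$

We split $Q$ into $O_D(1)$ mutually orthogonal pieces $Y$, each satisfying

$$\mathbb E\|Y\|_{\rm op}^4\le C_D\,d^{-1}\big(\mathbb E\|Y\|_F^2\big)^2.\tag{9}$$

This gives $\mathbb E\|Q\|_F^2\le C_Dd^{-1/4}(\mathbb E\|Q\|_F^2)^{1/2}$. Letting $d\to\infty$ and then $D\to\infty$ proves the theorem.

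**The diagonal.** The entries $Q_{ii}$ are identically distributed. Gaussian hypercontractivity gives $\sum_i\mathbb EQ_{ii}^4\le9^Dn(\mathbb EQ_{11}^2)^2$, which is (9).

**Off the diagonal.** We use the trace method for graph matrices (Ahn et al., 2016). Identify a Hermite monomial with a bipartite multigraph on rows and columns, without isolated vertices. By the sign symmetries, it can occur in $M_{ij}$, $i\ne j$, only if its odd-degree vertices are exactly the columns $i$ and $j$. Every component has an even number of odd-degree vertices. Hence *$i$ and $j$ are joined by a path*.

By the permutation symmetries, the coefficient depends only on the isomorphism type of the graph, with $i$, $j$ and the row classes marked. Fix a type with $\ell$ vertices. Up to a scalar, its piece $Y_{ij}$ is the sum of the monomials over all injective embeddings that send the marks to $i,j$. Orthonormality gives $\mathbb E\|Y\|_F^2\ge c_Dd^\ell$.

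Now expand

$$\mathbb E\operatorname{tr}(YY^\top)^2=\sum\mathbb E\,Y_{ij}Y_{i'j}Y_{i'j'}Y_{ij'}$$

over four embeddings, numbered in this order. Each term is $O_D(1)$. It vanishes unless every entry of $G$ used by one embedding is also used by another. In a nonzero term, every vertex therefore lies in at least two embeddings, so there are at most $2\ell$ distinct vertices.

Suppose there are exactly $2\ell$. Then each vertex lies in exactly two embeddings, and for $i$ these are 1 and 4. Follow the path from $i$ to $j$ in embedding 1. Its first edge must be shared with embedding 4, so the next vertex also lies in exactly 1 and 4. By induction the same holds for $j$. But $j$ lies in embedding 2, a contradiction.

There are thus $O_D(d^{2\ell-1})$ nonzero terms, which proves (9). □

### A.3 Proof of theorem 3.2

Let $\nu_G$ be the Gibbs measure on $\mathbb S^{n-1}$ with exponent $\sum_\mu t_\mu\phi(v\cdot g_\mu)$, where $t_\mu=(by_\mu+b')d/P$. As in section A.1, along a further subsequence its free energy converges to a convex function $\tilde\Phi(b,b')$. This function is even in $b$, and $\tilde\Phi(b,0)=\Phi_0(b)$. It suffices to argue along such subsequences.

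Fix a differentiability point $(b,b')$ with gradient $(c_1,c_0)$, and put $h_\mu(G)=\int\phi(v\cdot g_\mu)\,d\nu_G$. Derivatives of convex functions converge at such a point. Therefore

$$(y,h)_P\to c_1,\qquad(1,h)_P\to c_0,\qquad d^{-1}\mathrm{KL}(\nu_G\|dv)\to bc_1+b'c_0-\tilde\Phi=:H_0.\tag{10}$$

Second moments are bounded, so these limits hold in $L^1$. They therefore also hold after applying $T=T_\lambda$. In Steps 1 and 2 we condition on the labels, whose two classes have size $P/2+o(P)$.

**Step 1: dependence on the sample itself.** Let $\nu$ be the Gibbs measure without row $\mu$. Then $h_\mu=\Psi_\nu(g_\mu)$, where

$$\Psi_\nu(g)=\frac{\int\phi(v\cdot g)e^{t_\mu\phi(v\cdot g)}d\nu}{Z},\qquad Z=\int e^{t_\mu\phi(v\cdot g)}d\nu.$$

Its gradient is $\int v\,L(v,g)\,d\nu$, with $L=\phi'\,(1+t_\mu\phi-t_\mu\Psi_\nu)e^{t_\mu\phi}/Z$. Jensen's inequality gives $Z^{-1}\le\int e^{-t_\mu\phi}d\nu$. So all moments of $\Psi_\nu$ and $L$ are bounded uniformly in $\nu$.

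Put $M_\nu=\int vv^\top d\nu$. By Cauchy–Schwarz,

$$|\nabla\Psi_\nu(g)\cdot\nabla\Psi_{\nu'}(g')|\le\operatorname{tr}(M_\nu M_{\nu'})^{1/2}\,\|L\|_{L^2(\nu)}\|L'\|_{L^2(\nu')}.$$

The covariance of two functions of $\lambda^2$-correlated Gaussian vectors is the integral, over correlations in $[0,\lambda^2]$, of the expected inner product of their gradients. Here it is therefore at most $C\operatorname{tr}(M_\nu M_{\nu'})^{1/2}$.

Let $\bar h_\mu=\mathbb E_{g_\mu}h_\mu$. Apply the covariance bound to two $\lambda^2$-correlated copies of $G$, conditionally on the other rows. This gives

$$\mathbb E(Th_\mu-T\bar h_\mu)^2\le C\big(\mathbb E\|TM_\nu\|_F^2\big)^{1/2}\to0.$$

Theorem 3.1 applies to $M_\nu$ because $\phi$ is even.

**Step 2: dependence on the index.** Let $\mu,\mu'$ have the same label. Then $\bar h_{\mu'}$ is obtained from $\bar h_\mu$ by replacing $g_{\mu'}$ with the independent row $g_\mu$. So $\mathbb E(T\bar h_\mu-T\bar h_{\mu'})^2$ is twice the Hermite weight of $T\bar h_\mu$ on monomials involving row $\mu'$.

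A monomial of degree $D$ involves at most $D$ rows. By symmetry among the rows of a class, this weight is at most $CP^{-1}\max_DD\lambda^{2D}\to0$. Together with Step 1 and (10), this gives

$$\|Th-c_0-c_1y\|_P\to0.$$

**Step 3: the network.** Let $G'=\lambda G+\sqrt{1-\lambda^2}\,\tilde G$ and $\bar\nu=\mathbb E_{\tilde G}\,\nu_{G'}$. By convexity, $d^{-1}\mathrm{KL}(\bar\nu\|dv)\le H_0+o(1)$. Also, w.h.p.,

$$\Big\|\int\phi(Gv)\,d\bar\nu-Th\Big\|_P\le\frac{\mathbb E_{\tilde G}\|G-G'\|_{\rm op}}{\sqrt P}\le C\sqrt{1-\lambda}.$$

The same construction at $(-b,b')$ produces $c_0-c_1y$ with the same entropy. Mix the two measures equally, with $a$ uniform within $1/d$ of $+1$ and $-1$ respectively. Draw $\omega$ from its prior. This changes the entropy and the outputs by $o(1)$, and the constants $c_0$ cancel.

Letting $\lambda\uparrow1$ slowly shows that $(c_1,H_0)$ is *attainable*: some $\pi$ has $\|f_\pi-Bc_1y\|_P\to0$ and $H(\pi)\le H_0+o(1)$.

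**Step 4: all subgradients.** Attainable pairs form a closed convex set. Suppose $\Phi_0$ is differentiable at $b$, and approach $(b,0)$ through differentiability points of $\tilde\Phi$. Limits of the gradients are subgradients, so $(\Phi_0'(b),\,b\Phi_0'(b)-\Phi_0(b))$ is attainable. One-sided limits in $b$ and convex combinations give every $b$ and every $c\in\partial\Phi_0(b)$. □

### A.4 Proofs of theorems 3.3 and 3.4

At $b=b_*$, identity (2) reads

$$\mathcal F(\pi)=F_0+\tfrac12\|f_\pi-(1-r_*)y\|_P^2+\tau\big[\Phi_0(b_*)-\mathcal G_{b_*}(\pi)\big].\tag{11}$$

By (3), $(1-r_*)/B\in\partial\Phi_0(b_*)$. Theorem 3.2 gives a law $\pi^0$ for which each of the last two terms is at most $o(1)$. Hence $\min\mathcal F\le F_0+o(1)$.

**(a)** Apply lemma A.1 with $s=0$ and the continuous function $\chi=\min(1,-\Delta)\ge0$. The bracket in (11) is at least $\int\chi\,d\pi-o(1)$, uniformly in $\pi$. For an equilibrium, the square, the bracket and $\int\chi\,d\pi$ must therefore all tend to zero.

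**(b)** Let $\delta=\max\Delta$. Lemma A.1 gives $\pi^1$ with $\mathcal G_{b_*}(\pi^1)\ge\Phi_0(b_*)+\delta-o(1)$. Since $\mathcal G_{b_*}$ is concave,

$$\mathcal F\big((1-\vartheta)\pi^0+\vartheta\pi^1\big)\le F_0+C\vartheta^2-\tau\vartheta\delta+o(1).$$

A small fixed $\vartheta$ gives $\min\mathcal F\le F_0-c'$ w.h.p.

By continuity, there is $L$ with $\Delta(\omega)-L|\omega|^2\le c'/(2\tau)$ for all $\omega$. Lemma A.1 and (11) then give $\mathcal F(\pi)\ge F_0-c'/2-\tau LA-o(1)$. Every equilibrium therefore has $A\ge c'/(2\tau L)-o(1)$. This proves theorem 3.3.

**Zero temperature.** W.h.p. the correlation $(y,\phi(w\cdot x))_P$ is $C$-Lipschitz in $v$. A cap of radius $1/b$ has measure at least $(c/b)^n$. So $\max_\pm\hat\Phi(\omega,\pm b)/b$ is within $C(\log b)/b$ of the maximum defining $\mathcal E(\omega)$, for $b\ge2$.

It follows that this maximum converges uniformly to a continuous function $\mathcal E$, and that the slopes of $\Phi_0$ tend to $\mathcal E(0)$. Theorem 3.2, with $b\to\infty$ slowly, gives $\pi^0$ with $\|f_{\pi^0}-B\mathcal E(0)y\|_P\to0$.

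Identity (11) holds with its last term replaced by $r_*[B\mathcal E(0)-(y,f_\pi)_P]$, where $r_*>0$. Lemma A.1 is replaced by

$$\sup_\pi\Big\{(y,f_\pi)_P/B-\int\chi\,d\pi\Big\}\to\max_\omega\{\mathcal E(\omega)-\chi(\omega)\},$$

which holds because the supremum is attained at a point mass. The arguments for (a) and (b) now apply with $r_*B$ in place of $\tau$. □

### A.5 Proof of theorem 4.1

The samples define independent potentials $u_\mu(s)=ty_\mu\phi(\omega\cdot z_\mu+\sigma_\omega s)$. Replacing $bd/P$ by its limit $t$ changes (1) by $o(1)$. By mollifying $\phi$, we may assume that each $u$ is smooth, with $|u'|\le|t|$ and $\int|u''|\le C|t|$. All constants depend only on these bounds.

With $s=\sqrt q\,\zeta+\sqrt{1-q}\,\xi$, put

$$p(q)=\mathbb E\Big(\frac{\mathbb E_\xi\,u'(s)e^{u(s)}}{\mathbb E_\xi\,e^{u(s)}}\Big)^2.$$

Gaussian integration by parts gives $\partial_q\psi=-p/2$. On $[0,\frac12]$ we have $p+|p'|\le Ct^2$, since derivatives can be moved onto a Gaussian density of variance at least $\frac12$. For small $c_0$, the function minimised in (4) is therefore strictly convex. Its minimiser $q(\alpha)$ solves

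$$q=\alpha(1-q)^2p(q).\tag{12}$$

If $\omega=0$, then $u$ is even and $p(0)=0$. So $q=0$ and $\mathcal R=\alpha K(t)$.

Take the system with $P'\le P$ samples, and set $\alpha'=P'/(n-1)$ and $q=q(\alpha')$. Let $\langle\cdot\rangle$ be its Gibbs average, and $\langle\cdot\rangle_0$ the average without the last sample $(u,g)$. For replicas $v^\ell$, write

$$R_{\ell\ell'}=v^\ell\cdot v^{\ell'},\qquad s^\ell=v^\ell\cdot g,\qquad U=R_{12}-q.$$

Put $\delta=\mathbb E\langle U^2\rangle$ and $\delta_0=\mathbb E\langle U^2\rangle_0$. We show that both are $O(1/n)$.

**Step 1: two integrations by parts.** The vector field $U(v^2-R_{12}v^1)$ on the sphere of $v^1$ has divergence $1-R_{12}^2-(n-1)R_{12}U$. By symmetry between samples,

$$\mathbb E\langle R_{12}U\rangle=\alpha'\,\mathbb E\big\langle U\,u'(s^1)(s^2-R_{12}s^1)\big\rangle+O(1/n).$$

Now integrate by parts in $g$ along $v^2-R_{12}v^1$, which is orthogonal to $v^1$. The expectation on the right becomes

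$$\mathbb E\Big\langle U\,u'(s^1)\big[(1-R_{12}^2)u'(s^2)-2(R_{23}-R_{12}R_{13})u'(s^3)\big]\Big\rangle.\tag{13}$$

Replacing the overlaps inside the square bracket by $q$ costs $O(t^2\delta)$.

**Step 2: cavity interpolation.** Give each replica its own standard normal $\xi^\ell$, integrated inside the bracket. Replace $s^\ell$, also in the Gibbs weight, by

$$s^\ell_\vartheta=\sqrt\vartheta\,v^\ell\cdot g+\sqrt{1-\vartheta}\,\big(\sqrt q\,\zeta+\sqrt{1-q}\,\xi^\ell\big).$$

Let $\mathbb E_\vartheta$ denote the resulting expected Gibbs average. Let $F$ be a function of $v^1,v^2,v^3$, and $W$ a function of their fields. By Gaussian integration by parts, $\frac d{d\vartheta}\mathbb E_\vartheta[FW]$ is a linear combination, with absolute coefficients, of the terms

$$\mathbb E_\vartheta\big[F\,(R_{\ell\ell'}-q)\,D_\ell D_{\ell'}W\big],\qquad\ell<\ell'\le5,\quad D_\ell=\partial_\ell+u'(s^\ell_\vartheta).\tag{14}$$

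Terms with $\ell=\ell'$ cancel because each field has constant variance.

Take $W=1$ and $F=U^2$. Grönwall's inequality shows that $\delta$, $\delta_0$ and all $\mathbb E_\vartheta U^2$ agree up to constant factors. Taking $W=1$ and $F=U$ then gives $\mathbb E\langle U\rangle-\mathbb E\langle U\rangle_0=O(t^2\delta)$.

Next take $F=U$ and $W=u'(s^1_\vartheta)u'(s^j_\vartheta)$, with $j\in\{2,3\}$. Then

$$|D_\ell D_{\ell'}W|\le C\big(|u''(s^1_\vartheta)|+|t|\big)\big(|u''(s^j_\vartheta)|+|t|\big).$$

Subtract $u(0)$ from $u$ and apply Jensen's inequality to the partition function. This bounds the Gibbs weight of five replicas, relative to $\langle\cdot\rangle_0$, by the average over a sixth replica of $\exp(\sum_{\ell\le5}|s^\ell_\vartheta|+5|s^6_\vartheta|)$.

That expression is at most a sum of $2^6$ exponentials of linear forms. For fixed replicas, each exponential shifts the Gaussian mean and contributes a bounded factor. The pair $(s^1_\vartheta,s^j_\vartheta)$ has correlation at most $(1+\vartheta)/2$ in absolute value, so its density is at most $C(1-\vartheta)^{-1/2}$. Using $\int|u''|\le C|t|$, we bound (14) by $Ct^2(1-\vartheta)^{-1/2}\delta_0$.

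At $\vartheta=0$ the fields decouple from the replicas. Integrating in $\vartheta$ therefore gives

$$\mathbb E\langle U\,u'(s^1)u'(s^j)\rangle=p(q)\,\mathbb E\langle U\rangle+O(t^2\delta).$$

**Step 3: conclusion.** Insert this in (13). Use $(1-q^2)-2q(1-q)=(1-q)^2$ and (12) to obtain

$$\mathbb E\langle R_{12}U\rangle=q\,\mathbb E\langle U\rangle+O(\alpha t^2\delta+1/n).$$

Hence $\delta\le Cc_0\delta+C/n$, and $\delta=O(1/n)$ for small $c_0$.

The last sample increases the expected log partition function by $\mathbb E\log\langle e^{u(s_\vartheta)}\rangle_0$ at $\vartheta=1$. The $\vartheta$-derivative of this quantity is $-\frac12\mathbb E_\vartheta[Uu'(s^1_\vartheta)u'(s^2_\vartheta)]=O(n^{-1/2})$. Its value at $\vartheta=0$ is $\psi(\omega,t,q)$. Summing over $P'$ gives

$$\Phi_d+I\to\int_0^\alpha\psi(\omega,t,q(\alpha'))\,d\alpha'.$$

By the envelope theorem, this integral equals (4). □

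### A.6 Proof of lemma 4.2

Jensen's inequality gives $\psi\ge tJ$. Gaussian concentration gives $\psi\le tJ+t^2/2$ at $q=0$. The remaining terms in (4) have a nonnegative sum that vanishes at $q=0$. So for all $b,t$ of the same sign,

$$0\le\mathcal R(\omega,b,t)-bJ(\omega)\le bt/2.\tag{15}$$

Since $J(0)=0$, this bounds $e$ for $|\omega|\ge\omega_0$.

For $|\omega|\le\omega_0$, the inner expectation in $\psi$ is a Gaussian convolution whose variance is bounded below. Hence $\psi/t$ is smooth in $(\omega,t,q)$, including at $t=0$, where it equals $J(\omega)$. By (12) and the implicit function theorem, the minimiser is smooth in $(\omega,b,t)$ for bounded $b$ and small $t$.

Thus $\mathcal R=bJ+tE$ with $E$ smooth. Because $\phi$ is even, $E$ and $J$ are even in $\omega$. It follows that $J$, the difference $E(\omega,b,t)-E(0,b,t)$, and the $b$- and $t$-derivatives of this difference are all $O(|\omega|^2)$. Since $I\ge|\omega|^2/2$, the claims follow. □

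### A.7 Proof of theorem 5.1

Let $\Omega$ be the set of pairs $(\omega,\pm)$ with $\pm J(\omega)\ge j_*I(\omega)/2>0$. Since $J$ is bounded, these overlaps lie in a ball of some radius $\omega_0<1$. Fix one of them, $\omega_1$, and put $b_1=4/j_*$. In Steps 1 and 2, constants do not depend on $\alpha$, $\tau$ or $B$.

**Step 1: the curve $\Theta=1$.** Put $b=\alpha t$. For large $B$, (6) gives $t\le2/(BV)$. As $\alpha$ increases from $0$ to $\infty$, $t$ decreases to $0$ and $b$ increases from $0$ to $B/\tau$. For $b\le b_1$, (5) gives

$$\Theta=bj_*+O(t).\tag{16}$$

We distinguish three ranges.

- If $b\le1/(2j_*)$, then $\Theta<1$ by (16).
- If $1/(2j_*)\le b\le b_1$, the supremum in (7) may be restricted to $\Omega$. Along (6), $|dt/db|=\tau/(B^2K''(t))=O(1/B)$, because $\tau/B\le1/b$. By lemma 4.2, each ratio in (7) then has a $b$-derivative between $j_*/4$ and $C$. So $\Theta$ is continuous and strictly increasing.
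- If $b\ge b_1$, then (15) and $K(t)\le t^2/2$ give $\Theta\ge b(|J(\omega_1)|-t/2)/I(\omega_1)>1$.

If $b$ never exceeds $b_1$, then (16) gives $\Theta\to\tau_c/\tau$ as $\alpha\to\infty$. Hence $\Theta$ crosses $1$ exactly once when $\tau<\tau_c$, and stays below $1$ otherwise.

At the crossing, $bj_*=1+O(t)$. Equation (6) becomes $1-\tau/\tau_c=BVt\,(1+O(1/B))$. Since $\alpha_c=b/t$, this proves (8).

**Step 2: IFS.** Suppose $b\le b_1$. Then $\alpha t^2=O(1/B)$, so theorem 4.1 applies near $b$. Equation (6) is the stationarity condition for (3), so $b_*=b$. If $\Theta<1$, then $\Delta(\omega)<0$ for all $\omega\ne0$. If $\Theta>1$, then $\max\Delta>0$.

Suppose $b>b_1$. Then $\alpha\ge b_1BV/2$, and theorem 4.1 applies near $b_1$. The function in (3) is strictly decreasing there, so $b_*>b_1$. Jensen's inequality and the Rademacher contraction principle give, respectively,

$$\max_\pm\Phi(\omega_1,\pm b_*)\ge b_*|J(\omega_1)|-I(\omega_1)\ge\tfrac12b_*|J(\omega_1)|,\qquad\Phi_0(b_*)\le b_*/\sqrt\alpha.$$

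For large $B$, it follows that $\max\Delta\ge b_1|J(\omega_1)|/4$.

These bounds hold for every subsequential limit. Theorem 3.3 therefore gives IFS above $\alpha_c$. Below $\alpha_c$ it gives $A\to0$, $m_S\to0$ and the stated training error.

**Step 3: no spike below threshold.** Let $\pi_\star$ be the Gibbs measure that maximises $\mathcal G_b$. By section A.4,

$$\mathrm{KL}(\pi\|\pi_\star)=d\,[\mathcal G_b(\pi_\star)-\mathcal G_b(\pi)]=o(d).$$

For two neurons, let $\mathcal B$ be the event that $|\omega|,|\omega'|\le\eta'$ and $|v\cdot v'|\ge\eta$. On $\mathcal B$, setting $\omega=\omega'=0$ changes the exponent by at most $C\eta'd$.

The functions $e^{aty\phi}$ are even, so their centred Hermite expansions start at degree two. For Gaussian fields with correlation $R$, the expectation of a product of two such functions is therefore at most $1+Ct^2R^2$ times the product of the expectations. Also $K(at)\le K(t)$, and $R=v\cdot v'$ has prior density at most $e^{-dR^2/2+o(d)}$.

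Now $\alpha t^2=O(1/B)$, and the normaliser of $\pi_\star$ is $e^{d\alpha K(t)+o(d)}$. Markov's inequality, conditional on the labels, gives w.h.p.

$$\pi_\star^{\otimes2}(\mathcal B)\le\exp\{d(C\eta'-\eta^2/4)+o(d)\}.$$

Choose $\eta'\ll\eta^2$. The entropy inequality then gives

$$\pi^{\otimes2}(\mathcal B)\le\frac{2\,\mathrm{KL}(\pi\|\pi_\star)+\log2}{-\log\pi_\star^{\otimes2}(\mathcal B)}\to0.$$

Since $A\to0$ and $\eta$ is arbitrary, $\|\Sigma_W\|_F^2=\iint(w\cdot w')^2\,d\pi\,d\pi\to0$.

**Step 4: correlation above threshold.** Suppose $\alpha>\alpha_c$ and $b\le b_1$. Since $|te|\le1$ in (5), we have $\Phi(\omega,\pm b)\mp bJ(\omega)\le\Phi_0(b)$. Lemma A.1 with $s=b$, together with (11), gives

$$\mathcal F(\pi)\ge F_0-r_*m_S-o(1).$$

Theorem 3.3(b) gives $\min\mathcal F\le F_0-c$. Hence $m_S\ge c/r_*-o(1)$.

Because $t$ decreases with $\alpha$, the condition $b\le b_1$ covers all $\alpha\le2\alpha_c$. For parity with $b>b_1$, the estimate in section A.8 gives $m_S\ge1/3$ once $B$ is large. That section does not use the present step. □

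### A.8 Proof of theorem 5.2

Put

$$\gamma=\frac\tau B+\frac{BV}\alpha,\qquad b_\circ=\min(1/j_*,1/\gamma),\qquad m_\circ=1-\gamma b_\circ.$$

By (8), the product in the theorem equals $m_\circ+O(1/B)$. By (6), $\gamma\alpha t=1+O(B^{-2})$. In particular, $m_\circ\ge2/3$ when $\alpha t>b_1$.

If $\gamma\ge2j_*$, then $\Theta<1$, so $m_S\to0=m_\circ$. Assume therefore that $\gamma<2j_*$. Then $\alpha\ge BV/(2j_*)$, and theorem 4.1 and lemma 4.2 apply to all bounded couplings. Fix a small $\eta>0$ and take $B$ large.

**Upper bound on $\min\mathcal F$.** Choose $\omega$ with $I(\omega)/|J(\omega)|\le1/j_*+\eta^2$. Draw $\epsilon$ uniformly from $\{\pm1\}^k$ and $v$ uniformly from the sphere, and set

$$w_S=(\epsilon_j\omega_j)_j,\qquad a=\operatorname{sign}J(\omega)\prod_j\epsilon_j.$$

Spread $a$ and $w_S$ over neighbourhoods of radius $1/d$. The resulting law has $H\le I(\omega)+o(1)$. Substituting $\epsilon_j\mapsto\epsilon_jz_j$ shows that its output is $B|J(\omega)|\,y+o(1)$.

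Give this law weight $\vartheta=m_\circ/(B|J(\omega)|)$. Give weight $1-\vartheta$ to the law of theorem 3.2 with slope $c=Vb_\circ/(\alpha(1-\vartheta))$. Since $\Phi_0(b)=\alpha K(b/\alpha)$ in this range, the latter law has entropy at most $\frac{Vb_\circ^2}{2\alpha}(1+O(1/B))+o(1)$.

The mixture has residual $(\tau b_\circ/B)\,y+o(1)$. Using $m_\circ/j_*=m_\circ b_\circ$, we obtain

$$\frac B\tau\min\mathcal F\le b_\circ-\frac{\gamma b_\circ^2}2+\eta^2+O(1/B)+o(1).\tag{17}$$

**Lower bound.** Take $b'=b_\circ+\eta$ or $b'=b_\circ-\eta$, and $s=b_\circ-\eta^2$. Since $0\le sj_*\le1-j_*\eta^2$, (5) gives $\Phi(\omega,\pm b')\mp(b'-s)J(\omega)\le\Phi_0(b')$. By lemma A.1,

$$\mathcal G_{b'}(\pi)\le\Phi_0(b')+(b'-s)\,m_S/B+o(1).$$

Also $B\Phi_0(b')=BVb'^2/(2\alpha)+O(1/B)$. Identity (2) therefore yields

$$\frac B\tau\mathcal F(\pi)\ge b'-\frac{\gamma b'^2}2-(b'-s)\,m_S-O(1/B)-o(1).$$

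Comparing this with (17) for both choices of $b'$ gives

$$\eta\,|m_S-m_\circ|\le\eta^2\,(1+j_*+|m_S|)+O(1/B)+o(1).$$

Since $|m_S|\le1+|m_S-m_\circ|$, taking $\eta$ small and then $B$ large proves the theorem. □
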